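\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\kk}{\mathbb{K}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\ev}{\mathbf{1}}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\ip}[2]{(#1\mid #2)}
\DeclareMathOperator{\rank}{rank}

\title{Symmetric tensor decomposition:\\ a short proof of the Hankel extension criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The algorithm of Brachat, Comon, Mourrain and Tsigaridas for decomposing a
symmetric tensor rests on an extension theorem. Let $B$ be a finite set of
monomials connected to $1$, and let $B^+$ be $B$ together with its border. A
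linear form given on $B\cdot B^+$ extends to all polynomials, with $B$ a basis
of the associated quotient algebra, if and only if its Hankel matrix on $B$ is
invertible and its multiplication matrices commute. The extension is then
unique.

We prove this theorem, over any field, from a single identity which expresses
the extended Hankel matrix as a Gram matrix. No normal form criterion, flat
extension theorem or set of generators of an ideal is used. The argument adapts
the self-adjoint operators of the real moment problem to an arbitrary
non-degenerate symmetric form. We also derive the rank version of the theorem
and, over an algebraically closed field of characteristic $0$, the criterion
for the shortest affine decomposition of a tensor.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Writing a symmetric tensor as a short sum of tensors of rank one is a basic
task in statistics, signal processing and algebraic complexity. In terms of
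polynomials, it asks for a homogeneous form to be written as a sum of powers of
linear forms. Sylvester solved the problem for two variables. Brachat, Comon,
Mourrain and Tsigaridas \cite{BCMT} extended his method to any number of
variables, by completing a partially known Hankel matrix and then solving an
eigenvalue problem. Their approach underlies later algorithms for the Waring
rank and the cactus rank \cite{BBCM,BT,SLK,BJR}.

Their main theorem \cite[Theorem 4.2]{BCMT} characterizes the possible
completions by commutation relations.\footnote{Statement numbers in
\cite{BCMT} refer to the arXiv text of January 2009.} The original proof forms
the ideal generated by the border relations, and calls on Mourrain's normal
form criterion \cite{Mou99} to find a basis of its quotient. An induction on
products of monomials then shows that the given moments are recovered, and
uniqueness is drawn from a description of generators of the Hankel kernel. The
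multihomogeneous version in \cite{BBCM} also goes through \cite{Mou99}.

A companion statement in terms of ranks \cite[Theorem 4.3]{BCMT} is obtained by
quoting the flat extension theorem of Laurent and Mourrain \cite{LM}, which
generalizes that of Curto and Fialkow \cite{CF}. The proof in \cite{LM} is
self-contained. It has three lemmas, on commutation, on a projection and on the
recovery of the moments, after which the Hankel kernel is identified with the
ideal of border relations. See \cite{Sch} for a Gr\"obner basis proof of the
theorem of Curto and Fialkow, and \cite{MS,Mou18} for generalizations.

The purpose of this paper is to give a simpler proof of the main theorem. We
attach a vector $\pi(p)$ to each polynomial $p$, in such a way that the
candidate extension $L$ satisfies
\[
  L(pq)=\ip{\pi(p)}{\pi(q)}
\]
for a non-degenerate symmetric bilinear form. This identity takes one line to
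prove. Both the recovery of the moments and the kernel of the Hankel operator
are read off from it. The ideal of border relations, the normal form criterion
and the induction on products therefore disappear.

The ingredients have a history. The map $\pi$ and the formula for $L$ are those
of \cite{Mou99,LM,BCMT}. The idea of exploiting the self-adjointness of
truncated multiplication operators comes from the truncated
Gelfand--Naimark--Segal construction, used for positive real functionals by
Putinar \cite{Put} and L\'opez Quijorna \cite{LQ}. Baumbach and Bender
\cite[Theorem 3.17]{BB} use it, again with a real inner product, to prove a
sparse flat extension theorem. These are the arguments closest to ours; a
construction of the same type for hermitian functionals, based on prolongations
of the kernel, is in \cite{MS}. Our observation is that self-adjointness
suffices for the theorem of \cite{BCMT} in its full generality, where there is
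no positivity and the operators need not be diagonalizable.

Section~\ref{sec:problem} recalls the dual formulation of the problem, and
Section~\ref{sec:hankel} characterizes sums of evaluations. The main theorem is
Theorem~\ref{thm:main} in Section~\ref{sec:trunc}; its proof needs only the
notation of Section~\ref{sec:notation}. The rank version follows it. As printed
in \cite{BCMT}, that version lacks a compatibility condition, which we supply
in Remark~\ref{rem:compat}. Section~\ref{sec:tensor} returns to tensors, and an
appendix proves the full theorem of \cite{LM} by the same identity.

\subsection{The binary case}
Let $c_0,\dots,c_{2r-1}$ be scalars such that $H=(c_{j+k})_{0\le j,k<r}$ is
invertible, and put $H_1=(c_{j+k+1})_{0\le j,k<r}$. Then $M=H^{-1}H_1$ is the
companion matrix of the polynomial whose roots Sylvester's method computes
\cite[Section 1.1]{BCMT}. It has two evident properties: $HM$ is symmetric, and
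$M$ sends each basis vector except the last to the next one. Together with
commutation, the analogues of these two properties are all that we shall use in
several variables.

\subsection{Notation and preliminaries}\label{sec:notation}
Let $\kk$ be a field, let $R=\kk[x_1,\dots,x_n]$, and let $R_d$ be the space of
polynomials of degree at most $d$. For sets $B,C\subset R$, we write $\spn B$
for the linear span, $B\cdot C$ for the set of products, and
$B^+=B\cup x_1B\cup\dots\cup x_nB$. The dual of a vector space $E$ is $E^*$,
and $\ev_\zeta\in R^*$ is evaluation at $\zeta\in\kk^n$.

The \emph{Hankel operator} $H_L:R\to R^*$ of $L\in R^*$ sends $p$ to the linear
form $q\mapsto L(pq)$. Its kernel
\[
  I_L=\{p\in R : L(pq)=0\text{ for all }q\in R\}
\]
is an ideal on which $L$ vanishes. The algebra $\Ac_L=R/I_L$ has dimension
$\rank H_L$. By the definition of $I_L$, the bilinear form $(p,q)\mapsto L(pq)$
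is non-degenerate on $\Ac_L$.

\section{Problem formulation}\label{sec:problem}

In this section $\kk$ is algebraically closed of characteristic $0$. We view a
symmetric tensor of order $d\ge1$ as a form
\[
  f=\sum_{|\alpha|\le d}\frac{d!}{(d-|\alpha|)!\,\alpha_1!\cdots\alpha_n!}\;
  c_\alpha\,x_0^{d-|\alpha|}x^\alpha,
  \qquad x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n},
\]
and define $f^*\in R_d^*$ by $f^*(x^\alpha)=c_\alpha$. By the multinomial
formula,
\begin{equation}\label{eq:dual}
  f=\sum_{j=1}^r\lambda_j\,(x_0+\zeta_{j,1}x_1+\dots+\zeta_{j,n}x_n)^d
  \quad\Longleftrightarrow\quad
  f^*=\sum_{j=1}^r\lambda_j\ev_{\zeta_j}\ \text{ on }R_d.
\end{equation}
Such an expression is an \emph{affine decomposition} of $f$. One always exists,
since no non-zero polynomial vanishes on $\kk^n$ and so the evaluations span
$R_d^*$. After a generic linear change of coordinates, every linear form in a
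given shortest sum of powers for $f$ involves $x_0$. The least length of an
affine decomposition is then the rank of the tensor. The problem is thus to
extend $f^*$ to a combination of as few evaluations as possible.

\section{Hankel operators and sums of evaluations}\label{sec:hankel}

The equivalence of (i) and (ii) below is \cite[Theorem 3.8]{BCMT}, where it is
deduced from the structure theorem for inverse systems. Passing through the
classical condition (iii), for which compare \cite[Corollary 2.5]{BT}, reduces
it to simultaneous diagonalization.

\begin{proposition}\label{prop:points}
Let $\kk$ be algebraically closed, $L\in R^*$ and $r\ge1$. The following are
equivalent.
\begin{enumerate}
\item[(i)] $L=\sum_{j=1}^r\lambda_j\ev_{\zeta_j}$, with distinct points
$\zeta_j\in\kk^n$ and non-zero scalars $\lambda_j$.
\item[(ii)] $\rank H_L=r$ and $I_L$ is radical.
\item[(iii)] $\rank H_L=r$ and multiplication by each $x_i$ on $\Ac_L$ is
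diagonalizable.
\end{enumerate}
\end{proposition}

\begin{proof}
(i)$\Rightarrow$(ii). By interpolation, the map $R\to\kk^r$,
$p\mapsto(p(\zeta_j))_j$, is onto. Since
$L(pq)=\sum_j\lambda_jp(\zeta_j)q(\zeta_j)$, its kernel is $I_L$. Hence
$\Ac_L\cong\kk^r$ as an algebra.

(ii)$\Rightarrow$(iii). The algebra $\Ac_L$ has no non-zero nilpotent, so the
minimal polynomial of $x_i$ in it has no repeated factor.

(iii)$\Rightarrow$(i). The multiplications commute, so $\Ac_L$ is the direct
sum of their joint eigenspaces. Let $1=e_1+\dots+e_s$ be the corresponding
decomposition of $1$, where $s\le r$, $x_ie_j=\zeta_{j,i}e_j$, and the points
$\zeta_j$ are distinct. Then
\begin{equation}\label{eq:weights}
  L(p)=\sum_{j=1}^sL(pe_j)=\sum_{j=1}^sL(e_j)\,p(\zeta_j).
\end{equation}
The Hankel operator of an evaluation has rank $1$, and $H_L$ has rank $r$. So
$s=r$ and no $L(e_j)$ is zero.
\end{proof}

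\section{Truncated Hankel operators}\label{sec:trunc}

In this section $\kk$ is an arbitrary field.

\begin{definition}
A set $B$ of monomials is \emph{connected to $1$} if it contains $1$ and each
of its other elements equals $x_ib$ for some $i$ and some $b\in B$.
\end{definition}

Let $B$ be a finite set of monomials and $V=\spn B$. For
$\Lambda\in\spn{B\cdot B^+}^*$, put
\[
  H=\bigl(\Lambda(bb')\bigr)_{b,b'\in B},\qquad
  H_i=\bigl(\Lambda(x_ibb')\bigr)_{b,b'\in B},\qquad
  \ip uv=\Lambda(uv).
\]
If $H$ is invertible, the symmetric form $\ip{\cdot}{\cdot}$ is non-degenerate
on $V$. In the basis $B$, the matrix $M_i=H^{-1}H_i$ then represents the only
operator on $V$ such that
\begin{equation}\label{eq:M}
  \ip{M_iu}{v}=\Lambda(x_iuv)\qquad\text{for all }u,v\in V.
\end{equation}
When the $M_i$ commute, we write $p(M)$ for $p(M_1,\dots,M_n)$, and $p(M)1$ for
its value at the polynomial $1\in V$.

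\begin{theorem}[{\cite[Theorem 4.2]{BCMT}}]\label{thm:main}
Let $B$ be a set of $r$ monomials connected to $1$, and let
$\Lambda\in\spn{B\cdot B^+}^*$. There is an extension $L\in R^*$ of $\Lambda$
such that $\rank H_L=r$ and $B$ is a basis of $\Ac_L$ if and only if $H$ is
invertible and $M_1,\dots,M_n$ commute. Such an extension is unique, and is
given by $L(p)=\Lambda(p(M)1)$.
\end{theorem}

\begin{proof}
Suppose that $L$ exists, and identify $\Ac_L$ with $V$. The matrix $H$ is
invertible, being the Gram matrix of the non-degenerate form of $\Ac_L$.
Multiplication by $x_i$ in $\Ac_L$ satisfies \eqref{eq:M}, so it is $M_i$.
Hence the $M_i$ commute and the class of $p$ is $p(M)1$. This gives the formula
for $L$, and with it uniqueness.

Conversely, suppose that $H$ is invertible and the $M_i$ commute. Put
$\pi(p)=p(M)1$ and $L(p)=\Lambda(\pi(p))$. If $b$ and $x_ib$ both lie in $B$,
then $M_ib=x_ib$, by \eqref{eq:M} and non-degeneracy. Since $B$ is connected to
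$1$, it follows that $\pi(b)=b$ for all $b\in B$. Thus $\pi$ is a projection of
$R$ onto $V$.

The right side of \eqref{eq:M} is symmetric in $u$ and $v$. So the commuting
operators $M_i$ are self-adjoint, and hence so is every $q(M)$. Therefore, for
all $p,q\in R$,
\begin{equation}\label{eq:gram}
  L(pq)=\ip{q(M)\pi(p)}{1}=\ip{\pi(p)}{\pi(q)}.
\end{equation}
For $u,v\in V$ this gives $L(uv)=\Lambda(uv)$ and
$L(x_iu\cdot v)=\ip{M_iu}{v}=\Lambda(x_iuv)$, so $L$ extends $\Lambda$. As the
form is non-degenerate on $V=\pi(R)$, it also gives $I_L=\ker\pi$. Hence
$R=V\oplus I_L$, that is, $B$ is a basis of $\Ac_L$ and $\rank H_L=r$.
\end{proof}

In \cite{BCMT}, the values of $\Lambda$ in degree at most $d$ are given, and
the others are parameters $\mathbf h$ with values in $\kk$. The statement made
there is Theorem~\ref{thm:main} for the resulting form $\Lambda(\mathbf h)$.
The bound on the degrees in $B$ assumed there is not needed.

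We turn to the rank version.

\begin{theorem}\label{thm:rank}
Let $B$ be a set of $r$ monomials connected to $1$, let
$\Lambda\in\spn{B^+\cdot B^+}^*$, and put
$H^+=(\Lambda(mm'))_{m,m'\in B^+}$. There is an extension $L\in R^*$ of
$\Lambda$ such that $B$ is a basis of $\Ac_L$ if and only if $H$ is invertible
and $\rank H^+=r$. Such an extension is unique.
\end{theorem}

\begin{proof}
If $L$ exists, then it is unique and $H$ is invertible by
Theorem~\ref{thm:main}, and $r\le\rank H^+\le\rank H_L=r$.

Conversely, the hypotheses imply that the rows of $H^+$ indexed by $B$ span all
its rows. So an element of $\spn{B^+}$ orthogonal to $V$ is orthogonal to
$\spn{B^+}$. By \eqref{eq:M}, this applies to $x_iu-M_iu$ for $u\in V$. Thus,
for $u,v\in V$,
\[
  \Lambda(x_ix_juv)=\ip{x_iu}{x_jv}=\ip{M_iu}{x_jv}=\ip{M_jM_iu}{v}.
\]
The left side is symmetric in $i$ and $j$, so the $M_i$ commute.
Theorem~\ref{thm:main} provides $L$, which agrees with $\Lambda$ on
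$B\cdot B^+$. By \eqref{eq:gram}, the right side is $L(x_ix_ju\cdot v)$, so $L$
agrees with $\Lambda$ on all of $B^+\cdot B^+$.
\end{proof}

If $H$ is invertible and
$H^+=\left(\begin{smallmatrix}H&G\\G^t&J\end{smallmatrix}\right)$, then
$\rank H^+=r+\rank(J-G^tH^{-1}G)$. So the rank condition says that $G=HW$ and
$J=W^tHW$ for some matrix $W$. These are the equations of
\cite[Proposition 4.4]{BCMT}.

\begin{remark}\label{rem:compat}
Theorem 4.3 and Proposition 4.4 of \cite{BCMT} are worded as criteria for
extending the whole of $f^*$. This needs an extra condition if some monomial of
degree at most $d$ lies outside $B^+\cdot B^+$. For instance, let
$f=x_0^3+x_1^3$ and $B=\{1\}$. Then $H=(1)$ and
$H^+=\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$, but the unique
extension $L=\ev_0$ has $L(x_1^3)=0\ne f^*(x_1^3)$. In general, suppose that
$\Lambda$ satisfies the conditions of Theorem~\ref{thm:rank} and agrees with
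$f^*$ where both are defined. By the formula in Theorem~\ref{thm:main}, its
extension agrees with $f^*$ exactly when $\Lambda(M^\alpha1)=c_\alpha$ for all
$x^\alpha\notin B^+\cdot B^+$ with $|\alpha|\le d$. The main theorem is not
affected, since it concerns only the values on $B\cdot B^+$.
\end{remark}

\section{Symmetric tensor decomposition criterion}\label{sec:tensor}

We now assemble the criterion on which the algorithm of \cite{BCMT} is based.
For the choice of $B$, see also \cite[Section 3.2]{BT}.

\begin{theorem}\label{thm:tensor}
Let $\kk$ be algebraically closed of characteristic $0$, and let $f\neq0$ be a
form of degree $d\ge1$. The least length of an affine decomposition of $f$ is
the least $r$ for which there are a set $B\subset R_d$ of $r$ monomials
connected to $1$ and a linear form $\Lambda\in\spn{B\cdot B^+}^*$ such that
\begin{enumerate}
\item[(a)] $H$ is invertible, and the $M_i$ commute and are diagonalizable;
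\item[(b)] $\Lambda(M^\alpha1)=c_\alpha$ for all $|\alpha|\le d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $B$ and $\Lambda$, let $L$ be the extension of Theorem~\ref{thm:main}.
Multiplication by $x_i$ on $\Ac_L$ is $M_i$, so $L$ is a combination of $r$
evaluations by Proposition~\ref{prop:points}. It extends $f^*$ by (b), and
\eqref{eq:dual} gives an affine decomposition of length $r$.

Conversely, take a shortest affine decomposition and put
$L=\sum_{j=1}^r\lambda_j\ev_{\zeta_j}$. The $\lambda_j$ are non-zero and the
$\ev_{\zeta_j}$ are linearly independent on $R_d$, since otherwise a term could
be eliminated. So $R_d$ maps onto $\Ac_L\cong\kk^r$. Start from $B_0=\{1\}$. If
$B_k\subset R_k$ is a basis of the image of $R_k$ in $\Ac_L$, then $B_k^+$
spans the image of $R_{k+1}$, and we complete $B_k$ to a basis
$B_{k+1}\subset B_k^+$ of that image. The set $B=B_d$ is connected to $1$ and
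is a basis of $\Ac_L$. By Theorem~\ref{thm:main} and
Proposition~\ref{prop:points}, the restriction of $L$ to $\spn{B\cdot B^+}$
satisfies (a) and (b).
\end{proof}

Given (a), the equation in (b) for a monomial $x^\alpha\in B\cdot B^+$ just
says that $\Lambda(x^\alpha)=c_\alpha$. The decomposition is explicit by
\eqref{eq:weights}. Its points are the joint eigenvalues of the $M_i$, and its
weights are the values of $\Lambda$ on the components of $1$ in the joint
eigenspaces.

\subsection{Example}
Let $f=6x_0x_1x_2$, so that $c_{(1,1)}=1$ and the other $c_\alpha$ vanish. Take
$B=\{1,x_1,x_2,x_1x_2\}$. The set $B\cdot B^+$ consists of all monomials of
degree at most $3$, on which we put $\Lambda=f^*$, and five more, on which we
choose
\[
  \Lambda(x_1^3x_2)=\Lambda(x_1x_2^3)=t,\qquad
  \Lambda(x_1^2x_2^2)=\Lambda(x_1^3x_2^2)=\Lambda(x_1^2x_2^3)=0.
\]
Then
\[
  H=\begin{pmatrix}0&0&0&1\\0&0&1&0\\0&1&0&0\\1&0&0&0\end{pmatrix},\qquad
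  M_1=\begin{pmatrix}0&t&0&0\\1&0&0&0\\0&0&0&t\\0&0&1&0\end{pmatrix},\qquad
  M_2=\begin{pmatrix}0&0&t&0\\0&0&0&t\\1&0&0&0\\0&1&0&0\end{pmatrix}.
\]
The matrices $M_1$ and $M_2$ commute, so there is an extension of rank $4$ for
every $t$. For $t=0$ they are nilpotent, and the extension is not a combination
of evaluations. For $t=1$, the components of $1$ in the joint eigenspaces are
$\frac14(1+\epsilon_1x_1)(1+\epsilon_2x_2)$ with $\epsilon_i=\pm1$. The weights
are $\epsilon_1\epsilon_2/4$, and we recover the classical identity
\[
  6x_0x_1x_2=\frac14\sum_{\epsilon_1,\epsilon_2=\pm1}
  \epsilon_1\epsilon_2\,(x_0+\epsilon_1x_1+\epsilon_2x_2)^3 .
\]

\section{Conclusions}

Each hypothesis of the extension theorem has a plain role in the proof.
Invertibility of $H$ provides a non-degenerate form and the self-adjoint
operators $M_i$. Commutation allows them to be substituted into polynomials.
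Connection to $1$ makes $p\mapsto p(M)1$ a projection onto $\spn B$. Identity
\eqref{eq:gram} does the rest. The computational difficulty of the method,
which lies in finding $B$ and solving for the unknown moments, is unchanged.

\appendix

\section{Singular Hankel matrices}

The flat extension theorem of Laurent and Mourrain allows $H$ to be singular.
We did not need this case, but the same argument covers it after passing to a
quotient.

\begin{theorem}[{\cite[Theorem 1.4]{LM}}]
Let $\kk$ be a field, $B$ a finite set of monomials connected to $1$, and
$\Lambda\in\spn{B^+\cdot B^+}^*$. If $\rank H^+=\rank H=s$, then $\Lambda$ has
a unique extension $L\in R^*$ with $\rank H_L=s$.
\end{theorem}

\begin{proof}
The form $\ip{\cdot}{\cdot}$ is non-degenerate on the $s$-dimensional space
$E=\spn{B^+}/\ker H^+$. Write $[p]$ for the class of $p$. Since $\rank H=s$,
the space $V=\spn B$ maps onto $E$. For $u,v\in V$ we have
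$\ip{x_iu}{v}=\ip{u}{x_iv}$. So $[u]=0$ implies $[x_iu]=0$, and
$M_i[u]=[x_iu]$ defines a self-adjoint operator on $E$. These operators
commute, because $\ip{M_jM_i[u]}{[v]}=\Lambda(x_ix_juv)$.

Put $\pi(p)=p(M)[1]$ and $L(p)=\ip{\pi(p)}{[1]}$. Connection to $1$ gives
$\pi(m)=[m]$ for $m\in B^+$, and self-adjointness gives
$L(pq)=\ip{\pi(p)}{\pi(q)}$ for $p,q\in R$. Hence $L$ extends $\Lambda$, and
$I_L=\ker\pi$ has codimension $s$.

Let $L'$ be any extension with $\rank H_{L'}=s$. The map
$\spn{B^+}\to\Ac_{L'}$ preserves the bilinear forms, so its image has dimension
at least $s$. It is therefore onto, and its kernel is $\ker H^+$. This
identifies $\Ac_{L'}$ with $E$, and multiplication by $x_i$ with $M_i$. Thus
$L'(p)=\ip{p(M)[1]}{[1]}=L(p)$.
\end{proof}

\end{document}
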